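# A Sharp Computational Threshold for Hafnian Sampling at the Gaussian Boson Sampling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Boson Sampling (GBS) selects a vertex set of a graph with probability proportional to the square of its Hafnian, whereas the standard Markov chain on matchings attains only the first power. We determine which powers can be sampled efficiently. For every exponent $0\le\beta\le2$ and every $n$-vertex graph with non-negative weights, we prove that a Glauber dynamics for the distribution proportional to $\operatorname{Haf}^\beta$ has spectral gap at least $n^{-3}$. This gives polynomial-time classical sampling and approximate counting, also at any prescribed subgraph size. It further implies that the double-loop Glauber dynamics of Zhang et al. mixes in polynomial time on every unweighted graph, once its matching is resampled at each step. For every $\beta>2$, we prove that sampling is NP-hard, even on unweighted bipartite graphs of bounded degree. GBS therefore lies exactly at a computational threshold. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, this threshold is the same for classical and quantum computers.

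## I. Introduction

Gaussian Boson Sampling (GBS) underlies several photonic demonstrations of quantum computational advantage [1,2]. If a graph is encoded in the device, a set of vertices is observed with probability proportional to the squared Hafnian of the subgraph it induces [3]. This bias towards subgraphs with many perfect matchings has been used for the densest $k$-subgraph and max-Hafnian problems, both in simulation [4,5] and in experiment [6].

Classical algorithms have reproduced this bias in stages. The first power of the Hafnian can be sampled with the Markov chain of Jerrum and Sinclair [7], and it is the target of the quantum-inspired algorithm of Oh et al. [8]. Zhang et al. [9] reached the second power by placing one Markov chain inside another. They proved that this double-loop Glauber dynamics mixes in polynomial time when every vertex has a bounded number of non-neighbors, with an analogous result for bipartite graphs. They also found a sparse graph on which it is exponentially slow, and asked about more general graphs and about weights. Anand et al. [10] then gave a different polynomial-time sampler for the second power on all graphs, using perfect matchings of $G\,\square\,K_2$.

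The construction in [9] turns the exponent into a design parameter. Each additional loop contributes another factor of the Hafnian and concentrates the samples further on good solutions. This raises two questions. How large can the exponent be made in polynomial time? Is there an exponent that a quantum computer can reach and a classical computer cannot?

In this work, we answer both questions. Every exponent $\beta\in[0,2]$ is classically tractable on all graphs with non-negative weights, and every exponent $\beta>2$ is NP-hard. The same value governs the loop construction: a $\beta$-loop Glauber dynamics mixes in polynomial time on all graphs if and only if $\beta\le2$.

The main obstacle is the non-bipartite case. For a bipartite graph, complementing one side turns the Hafnians into the coefficients of a real stable polynomial [11]. Their powers with exponent at most one are then log-concave [12], so the recent algorithms for matroid intersection and products of two log-concave measures [13,14] become available. For general graphs, the vertex sets with a perfect matching do not form the bases of a matroid under any such complementation. A triangle is already a counterexample. Moreover, a fractional power of a Hafnian is not a sum over tuples of matchings, so the encodings of [7,10] do not apply.

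We overcome this by showing that certain ratios of Hafnians and path sums are squared Euclidean distances, in every graph. The proof superposes matchings, in the manner of the identities of Heilmann and Lieb [11]. Schoenberg's theorem [15] allows Euclidean distances to be raised to any power $\beta\le2$, and this is where the threshold enters. We convert the resulting inequality into a spectral gap by adapting the signed transport argument that OpenAI introduced for common bases of matroids [13]. Our hardness proof follows the general strategy of reducing through bistable gadgets, as in Sly's work [16].

Section II A defines the distributions. Sections II B and II C present the two Markov chains and their mixing times, and Section II D states the computational threshold. All proofs are in the Supplementary Information.

## II. Results

### A. Powers of the Hafnian for graph problems

Let $V=\{1,\dots,n\}$ with $n\ge2$. Let $A$ be a symmetric non-negative $n\times n$ matrix with zero diagonal. For $S\subseteq V$, write

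$$h(S)=\operatorname{Haf}(A_S)=\sum_{M}\prod_{ij\in M}A_{ij},$$

where $M$ ranges over the perfect matchings of $S$. Thus $h(\varnothing)=1$, and $h$ vanishes on sets of odd size. For an unweighted graph $G$, the value $h(S)$ is the number of perfect matchings of $G[S]$.

Let $\Omega=\{S:h(S)>0\}$. Given an exponent $\beta\ge0$ and a fugacity $\lambda>0$, define

$$w(S)=\lambda^{|S|}h(S)^\beta,\qquad Z=\sum_S w(S),\qquad \mu(S)=\frac{w(S)}{Z},$$

with the convention $0^0=0$. The case $\beta=2$ is the collision-free GBS distribution studied in [9,10]. The case $\beta=1$ describes the vertices covered by a random matching.

Applications usually post-select on the subgraph size. We write $\mu^{(k)}$ for $\mu$ conditioned on $|S|=k$, and $Z_k=\sum_{|S|=k}h(S)^\beta$. We always assume $Z_k>0$.

We denote symmetric difference by $\oplus$ and abbreviate $S\oplus\{i\}\oplus\{j\}$ to $S\oplus ij$. We put $\Lambda=\max\{\lambda,1/\lambda\}$. A reversible chain with non-negative eigenvalues and spectral gap $\gamma$ satisfies [17]

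$$t_{\rm mix}(\epsilon)\le\left\lceil\gamma^{-1}\ln\frac1{\epsilon\,\mu_{\min}}\right\rceil. \tag{1}$$

For fixed $\beta$, the quantity $\ln\mu_{\min}^{-1}$ is polynomial in the input length. On unweighted graphs it is $O(n\log(n\Lambda))$.

### B. Glauber dynamics for vertex sets

Our first chain toggles a random vertex and then restores the parity by a heat-bath choice.

> **Algorithm 1: Vertex Glauber Dynamics** (one step from $S\in\Omega$)
>
> 1. Choose $i\in V$ uniformly and set $U=S\oplus i$.
> 2. Choose $j\in V$ with probability proportional to $w(U\oplus j)$.
> 3. Move to $U\oplus j$.

This is a two-step walk on a weighted bipartite graph between even and odd sets. It is therefore reversible for $\mu$ and has non-negative eigenvalues. It resembles the down-up walk on matroid bases [12], and related walks for $\beta=1$ were analyzed in [18].

**Theorem 1.** *For every $0\le\beta\le2$, every non-negative matrix $A$ as above and every $\lambda>0$, Algorithm 1 has spectral gap at least $n^{-3}$.*

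The bound does not depend on the weights or the fugacity. The proof is in Supplementary Notes 1 and 2.

### C. The $\beta$-loop Glauber dynamics

Let $G=(V,E)$ be an unweighted graph with $E\ne\varnothing$. For an edge $e\subseteq S$, the ratio $p_e(S)=h(S\setminus e)/h(S)$ is the probability that a uniform perfect matching of $G[S]$ contains $e$.

> **Algorithm 2: $\beta$-loop Glauber Dynamics** (one step from $S\in\Omega$)
>
> 1. With probability $1/2$, stay at $S$ and end the step. Otherwise choose $e\in E$ uniformly.
> 2. If $e\cap S=\varnothing$, move to $S\cup e$ with probability $\lambda^2/(1+\lambda^2)$.
> 3. If instead $e\subseteq S$, move to $S\setminus e$ with probability $p_e(S)^\beta/(1+\lambda^2)$.
> 4. In all remaining cases, stay at $S$.

Detailed balance holds because $\lambda^2w(T)=w(T\cup e)\,p_e(T\cup e)^\beta$ for $T\in\Omega$ disjoint from $e$.

For a positive integer $\beta$, the factor $p_e(S)^\beta$ is realized by drawing $\beta$ independent perfect matchings and testing whether all contain $e$. For $\beta=2$, this is the lazy double-loop dynamics of [9] with one change: the outer matching is redrawn uniformly on its vertex set before each step. This change removes the exponential bottleneck found in [9].

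**Theorem 2.**

*(a) If $0\le\beta\le2$, then on every unweighted graph Algorithm 2 has spectral gap at least $1/(48\Lambda^{10}n^{23})$.*

*(b) For every fixed $\beta>2$ and $\lambda>0$, there are arbitrarily large unweighted bipartite graphs on which Algorithms 1 and 2 have spectral gap at most $\exp(-cn^{2/(\beta+2)})$, where $c=c(\beta,\lambda)>0$.*

Part (a) is proved in Supplementary Note 3 and part (b) in Supplementary Note 5.

### D. The computational threshold

To implement the chains, we use the following result. Its bipartite case is due to Jerrum, Sinclair and Vigoda [19].

**Lemma 1** (OpenAI [20]; see also Liu and Meng [21, Theorem 1.1]). *The number of perfect matchings of any simple graph can be approximated within relative error $\epsilon$, with failure probability at most $\delta$, in time polynomial in the size of the graph, $1/\epsilon$ and $\log(1/\delta)$.*

Among our theorems, only the next one depends on Lemma 1.

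**Theorem 3.** *Fix a rational $\beta\in[0,2]$. Given rational $A$ and $\lambda$, a size $k$ and an error $\epsilon\in(0,1)$, a classical randomized algorithm can do each of the following in time polynomial in the input length and $1/\epsilon$:*

- *sample from $\mu$ or $\mu^{(k)}$ within total variation distance $\epsilon$;*
- *approximate $Z$ or $Z_k$ within relative error $\epsilon$, with probability at least $3/4$.*

Any fixed increase of the exponent beyond $2$ makes much weaker tasks intractable.

**Theorem 4.** *Fix $\beta>2$ and $\lambda>0$. There are constants $\Delta$ and $c>0$ for which the following holds. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time randomized algorithm can do any of the following on all unweighted bipartite graphs of maximum degree at most $\Delta$:*

- *sample from $\mu$ within total variation distance $1/2$;*
- *given $k$, sample from $\mu^{(k)}$ within total variation distance $1/2$;*
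- *approximate $Z$ within a factor $2^{cn}$.*

*The same holds for quantum algorithms unless $\mathsf{NP}\subseteq\mathsf{BQP}$.*

The proofs are in Supplementary Notes 4 and 5.

## III. Discussion

We have shown that $\beta=2$ is the exact boundary for sampling from powers of the Hafnian, both for local Markov chains and, under standard assumptions, for arbitrary polynomial-time algorithms. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, GBS realizes the strongest bias in this family that any efficient device can guarantee on all graphs. A classical computer realizes the same bias, including after post-selection on the subgraph size.

These are worst-case results for collision-free outcomes and non-negative weights. Three questions remain open:

- Our polynomial bounds are not optimized. Is the spectral gap of Algorithm 1 at least $c_\beta/n$ for every fixed $\beta<2$, and what is its worst-case order at $\beta=2$?
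- Theorem 2 uses resampling of the outer matching. Does the unmodified chain of [9] converge in polynomial time on every graph when started from the empty matching?
- The degree $\Delta$ in Theorem 4 grows as $\beta\downarrow2$. Where is the threshold for a fixed maximum degree and fugacity?

---

# Supplementary Information

Note 1 establishes the Euclidean structure of Hafnians. Notes 2 and 3 bound the spectral gaps of the two chains. Note 4 derives the algorithms, and Note 5 proves the lower bounds.

## Supplementary Note 1: Hafnians and Euclidean Distances

In this note, all off-diagonal entries of $A$ are positive, so $h(S)>0$ for every even set $S$. Paths are simple paths in the complete graph on $V$. We write $A(P)$ for the product of the edge weights of a path $P$, and we identify $P$ with its vertex set in set operations.

Superpose perfect matchings of two sets $S_1$ and $S_2$. The result consists of disjoint alternating paths that pair up the vertices of $S_1\oplus S_2$ and have interiors in $S_1\cap S_2$, together with two arbitrary perfect matchings of the remaining vertices. A path $P$ with such ends and interior can be divided between the two matchings in exactly one way if $|P\cap S_1|$ is even, and in no way otherwise. Hence

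$$h(S_1)h(S_2)=\sum_{\mathcal P}\Big(\prod_{P\in\mathcal P}A(P)\Big)\,h\Big((S_1\cap S_2)\setminus\bigcup\mathcal P\Big)^2, \tag{S1}$$

where $\mathcal P$ ranges over these path families with every $|P\cap S_1|$ even.

For distinct $u,v,k,l$ and $X\subseteq V\setminus\{u,v,k,l\}$, define

$$D(X;uv,kl)=\sum_{P,P'}A(P)A(P')\,h\big(X\setminus(P\cup P')\big)^2 .$$

Here $P$ and $P'$ are vertex-disjoint paths with interiors in $X$. They start at $u$ and $v$ respectively, and end at $k$ and $l$ in either order. This quantity is non-negative and depends only on $X$ and the unordered pairs $\{u,v\}$ and $\{k,l\}$.

**Lemma S1.** *Fix an even set $R$ and distinct vertices $u,v$. For $k,l\notin\{u,v\}$, put*

$$x_k=h(R\oplus uk),\qquad y_k=h(R\oplus vk),\qquad D_{kl}=D(R\setminus\{u,v,k,l\};uv,kl),$$

*with $D_{kk}=0$. Then there are points $p_k$ in a Euclidean space such that*

$$\|p_k\|^2=\frac{x_k}{y_k},\qquad \|p_k-p_l\|^2=\frac{D_{kl}}{y_ky_l}.$$

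*Proof.* Let $k\ne l$. For a pairing $ab|cd$ of $\{u,v,k,l\}$ and $t\in\{0,1\}$, let

$$T_t(ab|cd)=\sum_{P,P'} A(P)A(P')\,h\big(R\setminus(P\cup P')\big)^2 .$$

The sum is over disjoint paths $P$ from $a$ to $b$ and $P'$ from $c$ to $d$, with interiors in $R$ and $|P\cap R|\equiv|P'\cap R|\equiv t\pmod 2$. Since $R$ is even, two paths of different parities would leave an odd set and contribute zero. Therefore

$$D_{kl}=\sum_{t=0,1}\big(T_t(uk|vl)+T_t(ul|vk)\big).$$

Apply (S1) with $S_1=R\oplus uk$ and $S_2=R\oplus vl$. The parity condition becomes $|P\cap R|\equiv|P\cap\{u,k\}|$, so

$$x_ky_l=T_0(uk|vl)+T_1(ul|vk)+T_1(uv|kl).$$

Adding the same identity with $k$ and $l$ exchanged gives

$$x_ky_l+x_ly_k-D_{kl}=2T_1(uv|kl). \tag{S2}$$

Let $\mathcal O$ be the set of $u$–$v$ paths $P$ with interior in $R$ and $|P\cap R|$ odd. For $P\in\mathcal O$, define $\phi_P(k)=h((R\setminus P)\oplus k)$ if $k\notin P$, and $\phi_P(k)=0$ otherwise. Applying (S1) to $(R\setminus P)\oplus k$ and $(R\setminus P)\oplus l$ performs the sum over the second path, so

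$$T_1(uv|kl)=\sum_{P\in\mathcal O}A(P)\phi_P(k)\phi_P(l). \tag{S3}$$

Finally, apply (S1) to $R\oplus uk$ and $R\oplus vk$, and discard the paths that pass through $k$. This gives

$$x_ky_k\ge\sum_{P\in\mathcal O}A(P)\phi_P(k)^2. \tag{S4}$$

By (S2)–(S4), the matrix $\Gamma=\frac12(xy^\top+yx^\top-D)$ equals $\sum_PA(P)\phi_P\phi_P^\top$ plus a non-negative diagonal matrix. It is therefore positive semidefinite. Vectors with $\langle p_k,p_l\rangle=\Gamma_{kl}/(y_ky_l)$ have the stated norms and distances. ∎

Schoenberg's theorem [15] states that for Euclidean points $p_k$ and $0<\beta\le2$, the matrix with entries $\|p_k\|^\beta+\|p_l\|^\beta-\|p_k-p_l\|^\beta$ is positive semidefinite. Multiplying its entries by $(y_ky_l)^{\beta/2}$ yields the following.

**Corollary S1.** *For $0<\beta\le2$, the matrix*

$$K_{kl}=(x_ky_l)^{\beta/2}+(x_ly_k)^{\beta/2}-D_{kl}^{\beta/2}$$

*is positive semidefinite.*

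## Supplementary Note 2: Spectral Gap of the Vertex Dynamics

Until Section D, assume that $0<\beta\le2$, that $\lambda=1$, and that all off-diagonal entries of $A$ are positive. Put $\psi=h^{\beta/2}$, so that $w=\psi^2$.

### A. Configurations with defects

Give each vertex $i$ two *tokens* $i^0$ and $i^1$, meaning "absent" and "present". An *assignment* on $I\subseteq V$ contains one token of each vertex of $I$. Assignments on $V$ are identified with subsets of $V$.

A *configuration* is any set of $n$ tokens. A vertex is *empty* if neither of its tokens occurs, and *doubled* if both occur. We define a weight $W$ on configurations with at most two empty vertices.

- If no vertex is empty, the configuration is a set $S$, and its weight is $\psi(S)^2$.
- If $u$ is the only empty vertex and $k$ is doubled, exactly two even sets $R$ and $R\oplus uk$ agree with the configuration outside $\{u,k\}$. Its weight is $\psi(R)\psi(R\oplus uk)>0$.
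- If $u,v$ are empty and $k,l$ are doubled, let $X$ be the set of other vertices that are present. Its weight is $D(X;uv,kl)^{\beta/2}$.

Fix $u\ne v$ and an assignment $\sigma$ on $I\subseteq V\setminus\{u,v\}$. Let $Q^{uv}_\sigma$ be the symmetric matrix indexed by the tokens of $I\cup\{u,v\}$ that are not in $\sigma$, with zero diagonal and

$$Q^{uv}_\sigma(a,b)=\sum_\tau W(\tau\cup\{a,b\})\qquad(a\ne b).$$

Here $\tau$ ranges over the extensions of $\sigma$ to $V\setminus\{u,v\}$.

For $m\notin I\cup\{u,v\}$, put $\sigma_j=\sigma\cup\{m^j\}$. The matrix of $\sigma_j$ has one new index, $m^{1-j}$. Listing it last, we have

$$Q^{uv}_{\sigma_j}=\begin{pmatrix}Q_j&\ell\\ \ell^\top&0\end{pmatrix},\qquad Q_0+Q_1=Q^{uv}_\sigma. \tag{S5}$$

The vector $\ell$ is the same for $j=0$ and $j=1$, because it sums over configurations in which $m$ is doubled. It is nonzero because $\ell(u^0)>0$.

### B. At most one positive eigenvalue

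Call a symmetric matrix *hyperbolic* if it has at most one positive eigenvalue. Equivalently, its quadratic form is non-positive on some hyperplane. For a hyperbolic matrix $Q$,

$$p^\top Qp=0,\quad Qp\ne0,\quad z^\top Qp=0\quad\Longrightarrow\quad z^\top Qz\le0. \tag{S6}$$

Indeed, if $z^\top Qz>0$, then $Q$ is negative semidefinite on the $Q$-orthogonal complement of $z$. The null vector $p$ lies in this complement, so it is $Q$-orthogonal to the whole complement by Cauchy–Schwarz. It is also $Q$-orthogonal to $z$, which contradicts $Qp\ne0$.

**Lemma S2.** *Every matrix $Q^{uv}_\sigma$ is hyperbolic.*

*Proof.* We use downward induction on $|I|$. First let $I=V\setminus\{u,v\}$, and choose an even set $R$ extending $\sigma$. Let $u^+,v^+$ be the tokens that agree with $R$, and let $u^-,v^-$ be the other two. Put

$$\psi_0=\psi(R),\quad\psi_1=\psi(R\oplus uv),\quad \hat x_k=\psi(R\oplus uk),\quad \hat y_k=\psi(R\oplus vk).$$

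Order the indices as $u^+,v^-,v^+,u^-$, followed by the unused token of each $k\in I$. The definition of $W$ gives

$$Q^{uv}_\sigma=\begin{pmatrix}
0&0&\psi_0^2&\psi_0\psi_1&\psi_0\hat y^\top\\
0&0&\psi_0\psi_1&\psi_1^2&\psi_1\hat y^\top\\
\psi_0^2&\psi_0\psi_1&0&0&\psi_0\hat x^\top\\
\psi_0\psi_1&\psi_1^2&0&0&\psi_1\hat x^\top\\
\psi_0\hat y&\psi_1\hat y&\psi_0\hat x&\psi_1\hat x&\hat x\hat y^\top+\hat y\hat x^\top-K
\end{pmatrix}.$$

This equals $\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top-\operatorname{diag}(0,K)$, where $\mathbf a=(\psi_0,\psi_1,0,0,\hat x)$ and $\mathbf b=(0,0,\psi_0,\psi_1,\hat y)$. By Corollary S1, its form is non-positive on $\mathbf a^\perp$.

For the induction step, use (S5). Apply (S6) to $Q^{uv}_{\sigma_j}$ with $p$ the last coordinate vector. It shows that $z^\top Q_jz\le0$ whenever $\ell^\top z=0$. Both $Q_0$ and $Q_1$ are thus non-positive on the same hyperplane, and so is their sum. ∎

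### C. Comparing conditional means

Fix a real function $g$ on the subsets of $V$. For an odd set $U$, let $\bar g_U$ be the average of $g(U\oplus j)$ with weights $w(U\oplus j)$, and put

$$d_U(j)=w(U\oplus j)\big(g(U\oplus j)-\bar g_U\big)^2.$$

Steps 1 and 2 of the next proof adapt the recursion in [13, Section 4], with Lemma S2 replacing the matroid input used there.

**Lemma S3.** *Fix $s<n$ and an assignment $\rho$ on $\{1,\dots,s-1\}$. For $j=0,1$, let $Y_j>0$ be the total weight of the sets extending $\rho\cup\{s^j\}$, and let $g_j$ be the $w$-weighted mean of $g$ on these sets. Then*

$$\frac{Y_0Y_1}{Y_0+Y_1}(g_0-g_1)^2\le n\sum_U\sum_{m=s}^n\max\{d_U(s),d_U(m)\},$$

*where $U$ ranges over the odd sets extending $\rho$.*

*Proof.* For $s\le t\le n$, a *node of level $t$* is an assignment $\sigma$ on $\{1,\dots,t\}\setminus\{s\}$ that extends $\rho$. For each token $a\notin\sigma$ of a vertex in $\{s,\dots,t\}$, let

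$$c_\sigma(a)=\sum_\tau W(\tau\cup\{a\}),$$

where $\tau$ ranges over the extensions of $\sigma$ to $V\setminus\{s\}$. The root is $\rho$, and $c_\rho=(Y_0,Y_1)$.

A node $\sigma$ of level $m-1$ has the two children $\sigma_j=\sigma\cup\{m^j\}$. As in (S5),

$$c_{\sigma_j}=(c_j,e_\sigma),\qquad c_0+c_1=c_\sigma.$$

Here $e_\sigma>0$ is the total weight of the configurations that agree with $\sigma$ on its domain and have $s$ as their only empty vertex and $m$ doubled.

*Step 1: balanced vectors.* We construct vectors $z_\sigma$ with $z_\sigma\cdot c_\sigma=0$. Start from $z_\rho=(1/Y_0,-1/Y_1)$, and recursively set

$$\theta_\sigma=\frac{z_\sigma\cdot c_0}{e_\sigma},\qquad z_{\sigma_0}=(z_\sigma,-\theta_\sigma),\qquad z_{\sigma_1}=(z_\sigma,\theta_\sigma).$$

Both children are balanced, since $z_\sigma\cdot c_1=-\theta_\sigma e_\sigma$.

*Step 2: their energy.* Let $\mathcal H_t=\sum_\sigma\sum_a z_\sigma(a)^2c_\sigma(a)$, summed over the nodes of level $t$. Then

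$$\mathcal H_s=\frac{Y_0+Y_1}{Y_0Y_1},\qquad \mathcal H_m-\mathcal H_{m-1}=\sum_{\sigma\text{ of level }m-1}2\theta_\sigma^2e_\sigma .$$

For $\sigma$ of level $m-1$, let $Q=Q^{sm}_\sigma$ and pad $z_\sigma$ with zeros. On the indices of $z_\sigma$ we have $Q(m^j,\cdot)=c_j$, and also $Q(m^0,m^1)=e_\sigma$. Thus $z'=z_\sigma-\theta_\sigma\mathbf 1_{m^1}$ is $Q$-orthogonal to $\mathbf 1_{m^0}$. Lemma S2 and (S6) give

$$0\ge z'^\top Qz'=z_\sigma^\top Qz_\sigma+2\theta_\sigma^2e_\sigma. \tag{S7}$$

For fixed $m$, the sum of $z_\sigma^\top Q^{sm}_\sigma z_\sigma$ over a level is the same for all levels from $s$ to $m-1$. This follows from (S5): the blocks $Q_0$ and $Q_1$ add up to the matrix of the parent, and the cross terms $\mp2\theta_\sigma\,\ell\cdot z_\sigma$ cancel. Evaluating this sum at the root, (S7) yields

$$\mathcal H_m-\mathcal H_{m-1}\le\frac{2Q^{sm}_\rho(s^0,s^1)}{Y_0Y_1}.$$

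The entry $Q^{sm}_\rho(s^0,s^1)$ is the sum of $\psi(R)\psi(R\oplus sm)$ over unordered pairs $\{R,R\oplus sm\}$ of even sets extending $\rho$. By the AM–GM inequality it is at most $(Y_0+Y_1)/2$. Therefore

$$\mathcal H_n\le n\,\frac{Y_0+Y_1}{Y_0Y_1}. \tag{S8}$$

*Step 3: comparison.* A configuration with one empty vertex is associated with two even sets. Extend $g$ to it by taking the value of $g$ on the heavier set, with ties broken by a fixed order. We claim that

$$g_0-g_1=\sum_{\tau\text{ of level }n}\ \sum_a z_\tau(a)\,W(\tau\cup\{a\})\,g(\tau\cup\{a\}). \tag{S9}$$

The terms with $a\in\{s^0,s^1\}$ give $g_0-g_1$. A configuration with $s$ empty and $m>s$ doubled occurs for exactly two leaves $\tau$, which differ only at $m$. They have a common ancestor $\sigma$ of level $m-1$, so their coefficients $-\theta_\sigma$ and $\theta_\sigma$ cancel. This proves (S9).

Each leaf $\tau$ has a unique odd extension $U$. Since $z_\tau\cdot c_\tau=0$, we may subtract $\bar g_U$ from $g$ in the inner sum of (S9). Cauchy–Schwarz then gives

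$$(g_0-g_1)^2\le\mathcal H_n\sum_\tau\sum_aW(\tau\cup\{a\})\big(g(\tau\cup\{a\})-\bar g_U\big)^2 .$$

The two tokens of $s$ contribute $d_U(s)$ in total, since $w(U)=0$. The token of a vertex $m>s$ gives a configuration of weight $\psi(U\oplus s)\psi(U\oplus m)$. This is at most the weight of the heavier of $U\oplus s$ and $U\oplus m$, so the contribution is at most $\max\{d_U(s),d_U(m)\}$. Combining this with (S8) proves the lemma. ∎

### D. Proof of Theorem 1

Reveal the vertices in the order $1,\dots,n$, noting that the last one is determined by parity. The martingale decomposition expresses $Z\operatorname{Var}_\mu g$ as the sum of the left-hand sides in Lemma S3 over all $s<n$ and all $\rho$. Each vertex belongs to $n$ pairs $s\le m$, so

$$Z\operatorname{Var}_\mu g\le n^2\sum_{U\text{ odd}}\sum_jd_U(j). \tag{S10}$$

We now remove the extra assumptions. For $\beta>0$, a general fugacity is absorbed by replacing $A$ with $\lambda^{2/\beta}A$. For fixed $g$, both sides of (S10) are continuous in the weights $w\ge0$, with a set $U$ contributing zero when all $w(U\oplus j)$ vanish. Hence (S10) extends to every non-negative $A$. Letting $\beta\downarrow0$ extends it to $\beta=0$.

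Finally, write $w_j=w(U\oplus j)$. The Dirichlet form of Algorithm 1 is

$$\frac1{2nZ}\sum_U\sum_{i,j}\frac{w_iw_j}{\sum_lw_l}\big(g(U\oplus i)-g(U\oplus j)\big)^2=\frac1{nZ}\sum_U\sum_jd_U(j). \tag{S11}$$

By (S10), this is at least $n^{-3}\operatorname{Var}_\mu g$. ∎

## Supplementary Note 3: Polynomial Mixing Time of the $\beta$-loop Dynamics

Here $G$ is unweighted and $0\le\beta\le2$. Two sets in $\Omega$ are *neighbors* if they differ in exactly two vertices. An *edge move* passes between two sets of $\Omega$ by adding or removing both ends of an edge. Let $h^*(S)$ and $w^*(S)$ be the largest values of $h$ and $w$ among $S$ and its neighbors.

### A. Paths between neighbors

We use the complementary encoding of Jerrum and Sinclair [7] to select a single good path.

**Lemma S4.** *Any neighbors $S,S'$ are joined by at most $n$ edge moves, through sets $T$ satisfying*

$$|T\oplus S|\le4,\qquad h(T)\ge\frac{h(S)h(S')}{n^3h^*(S)}.$$

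*Proof.* Let $S'=S\oplus kl$. Take perfect matchings $M$ of $G[S]$ and $M'$ of $G[S']$, and let $P$ be the alternating path from $k$ to $l$ in their union.

Modify $M$ along $P$ as follows. If $P$ starts with an $M$-edge, delete that edge. Then treat the $M'$-edges $xy$ of $P$ in order, with $x$ nearer to $k$. For each, delete the $M$-edge $yy'$ if there is one, and then add $xy$. This joins $S$ to $S'$ by fewer than $n$ edge moves.

Every intermediate matching $N$ occurs either just before some $xy$ is treated, or just after $yy'$ is deleted. Label it $(x,y)$ or $(x,y,y')$ accordingly. There are fewer than $n^3$ labels. The label determines the vertex set $T$ of $N$, which is $S\oplus kx$ or $(S\oplus kx)\setminus\{y,y'\}$. In particular, $|T\oplus S|\le4$.

Let $N'$ consist of the $M$-edges of $P$ before $xy$, the $M'$-edges of $P$ after $xy$, and the $M'$-edges outside $P$. It is a perfect matching of $S\oplus yl$. From $N$, $N'$ and the label we recover the multiset union of $M$ and $M'$, and hence $P$. Whether $k\in S$ determines which edges of $P$ lie in $M$. Outside $P$, we have $M=N$ and $M'=N'$.

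Consequently, a given label occurs for at most $h(T)h^*(S)$ pairs $(M,M')$. The labels that violate the claimed bound thus account for fewer than $h(S)h(S')$ pairs in total, so some pair avoids them all. The endpoints satisfy the bound because $h^*(S)\ge\max\{h(S),h(S')\}$. ∎

Raise this bound to the power $\beta\le2$. The sizes of $T$ and $S$ differ by at most four, as do the sizes of $S'$ and the set attaining $h^*(S)$. Therefore, along the path,

$$w(T)\ge\frac{w(S)w(S')}{\Lambda^8n^6\,w^*(S)}. \tag{S12}$$

### B. Proof of Theorem 2(a)

Let $g$ have mean zero under $\mu$, and put

$$\mathcal V=\sum_Sw(S)g(S)^2,\qquad \mathcal D=\sum_{T\in\Omega}\ \sum_{e\in E:\,e\cap T=\varnothing}w(T)\big(g(T)-g(T\cup e)\big)^2,$$

$$\mathcal F=\sum_{(S,S')}\frac{w(S)w(S')}{w^*(S)}\big(g(S)-g(S')\big)^2 .$$

The last sum is over ordered pairs of neighbors.

For each such pair, take the path from Lemma S4 and erase its loops. A fixed edge move is used by at most $n^4\cdot n^2$ pairs, because it lies within distance four of $S$. Cauchy–Schwarz along the paths and (S12) give

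$$\mathcal F\le\Lambda^8n^{13}\,\mathcal D. \tag{S13}$$

Each unordered pair of neighbors arises from two odd sets $U$. Hence (S10) and (S11) give

$$\mathcal V\le2n^2\sum_{\{S,S'\}}\min\{w(S),w(S')\}\big(g(S)-g(S')\big)^2. \tag{S14}$$

It remains to handle sets with a much heavier neighbor. We do so by a Lyapunov-type argument in the spirit of [22]. Put $L=4n^6$, and call $S\in\Omega$ *light* if $w^*(S)>Lw(S)$.

If $S$ is not light, then $w(S')\le L\,w(S)w(S')/w^*(S)$. The pairs with an endpoint that is not light therefore contribute at most $L\mathcal F$ to the sum in (S14).

The pairs with two light endpoints contribute at most $n^2\sum_{S\text{ light}}w(S)g(S)^2$, since each set has at most $n^2/2$ neighbors. For a light set $S$, let $S^*$ be a heaviest neighbor. Then

$$\sum_{S\text{ light}}w(S)g(S)^2\le2\sum_{S\text{ light}}w(S)\big(g(S)-g(S^*)\big)^2+\frac2L\sum_{S\text{ light}}w(S^*)g(S^*)^2\le2\mathcal F+\frac{n^2}L\mathcal V .$$

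Substituting into (S14) gives $\mathcal V\le2n^2(L+2n^2)\mathcal F+\mathcal V/2$. With (S13), we obtain

$$\mathcal V\le24n^8\mathcal F\le24\Lambda^8n^{21}\mathcal D .$$

The Dirichlet form of Algorithm 2 is

$$\frac{\lambda^2}{2|E|(1+\lambda^2)}\cdot\frac{\mathcal D}{Z}\ \ge\ \frac{\mathcal D}{2\Lambda^2n^2Z}.$$

Since $\operatorname{Var}_\mu g=\mathcal V/Z$, the claimed gap follows. ∎

## Supplementary Note 4: Sampling and Counting Algorithms

We prove Theorem 3.

**Weights.** Lemma 1 extends to rational weights by a standard gadget. Clear denominators. For an edge $uv$ of integer weight $a\ge1$, take a directed acyclic graph of size $O(1+\log a)$ with exactly $a$ paths from $u$ to $v$. Split each inner node into an edge joining an in-copy to an out-copy, and forget the directions. The gadget has $a$ perfect matchings when both $u$ and $v$ are included, one when neither is included, and none otherwise.

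**Sampling from $\mu$.** Run Algorithm 1 from $\varnothing$. By Theorem 1 and (1), a polynomial number $t$ of steps gives error at most $\epsilon/2$. In each step, estimate the $n$ weights with relative error $\epsilon/(20t)$ and total failure probability $\epsilon/(20t)$. Zero weights are recognized exactly by a matching algorithm. A step-by-step coupling with the exact chain bounds the additional error by $\epsilon/2$.

**A grid of fugacities.** Choose $\lambda_i=\lambda_0(1+\frac1{2n})^i$ for $0\le i\le r$, with the input $\lambda$ among these values, and let $\mu_i$ be the corresponding distributions. Take $\lambda_0$ so small that $\mu_0(\varnothing)\ge1-\epsilon/10$. Take $\lambda_r$ so large that the sets of maximum size in $\Omega$ have probability at least $1/2$.

Because $|\ln h|$ is polynomially bounded on $\Omega$, a polynomial value of $r$ suffices. Consecutive distributions differ pointwise by a factor at most $(1+\frac1{2n})^n<2$.

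**Sampling from $\mu^{(k)}$.** The case $k=0$ is trivial, so let $k\ge2$. At the first index $i$ with $\mu_i(|S|\ge k)\ge1/4$, this probability is at most $1/2$. Algorithm 1 can leave the event $\{|S|\ge k\}$ only from a set of size $k$. Applying Theorem 1 to the indicator of this event gives

$$\mu_i(|S|=k)\ge\frac3{16n^3}. \tag{S15}$$

Now choose a grid index uniformly, sample at that fugacity, and accept if the size is $k$. With exact samples, the accepted set has law $\mu^{(k)}$, and (S15) makes the acceptance probability at least inverse polynomial. Polynomially many trials, each with sufficiently small inverse-polynomial error, therefore suffice.

**Counting.** We have $1-\epsilon/10\le1/Z(\lambda_0)\le1$ and

$$\frac{Z(\lambda_{i+1})}{Z(\lambda_i)}=\mathbb E_{\mu_i}\Big(1+\frac1{2n}\Big)^{|S|}.$$

The random variable on the right lies in $[1,2]$. Polynomially many samples thus approximate all these ratios, and hence every $Z(\lambda_i)$. Finally,

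$$Z_k=\lambda_i^{-k}Z(\lambda_i)\,\mu_i(|S|=k).$$

Estimate $\mu_i(|S|=k)$ within additive error $\epsilon/(100n^3)$ for every $i$, and use the index with the largest estimate. By (S15), this gives the required relative error. ∎

## Supplementary Note 5: Hardness above the Threshold

Fix $\beta>2$ and $\lambda>0$.

### A. Simulating vertex fugacities

Let $G$ be obtained from an unweighted graph $G_0$ by attaching $M_v$ new leaves to each vertex $v$. For $S\in\Omega$, every new leaf in $S$ must be matched to its neighbor. Delete these forced pairs and call the remaining set the *core* of $S$. It has the same Hafnian as $S$.

The sets with core $C$ have total weight $\lambda^{|C|}h(C)^\beta\prod_{v\notin C}(1+M_v\lambda^2)$. Thus

$$\Pr[\text{core}=C]\ \propto\ h(C)^\beta\prod_{v\in C}z_{M_v},\qquad\text{where }\ \frac1{z_M}=\frac1\lambda+M\lambda. \tag{S16}$$

### B. A bistable gadget

Give every vertex of $K_{N,N}$ the fugacity $z=z_M$. The cores with $\ell$ vertices on each side have total weight

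$$a_\ell=\binom N\ell^2(\ell!)^\beta z^{2\ell}.$$

Define

$$\pi(\ell)=\frac{a_\ell}{\sum_ja_j},\qquad \omega_d=\sum_{\ell=d}^N\pi(\ell)\frac{\binom N{\ell-d}}{\binom N\ell}.$$

In particular, $\omega_0=1$.

**Lemma S5.** *There are $\delta\in(0,1)$ and $B\ge1$, depending only on $\beta$, with the following property. For every $\eta\in(0,1/4]$ and all sufficiently large $N$, there is an integer $M=\Theta(N^{\beta/2})$ such that*

1. *$\pi(\ell)\le2^{-\ell}$ for $\ell\le\delta N$;*
2. *$\eta\le\pi(\ell>\delta N)\le2\eta$;*
3. *$\eta/B\le\omega_d\le B\eta$ for $d=1,2,3$.*

*Proof.* Put $\theta=z^2N^\beta$, $b=2e^\beta$ and $\delta=(4b)^{-1/(\beta-2)}$. Then

$$\frac{a_\ell}{a_{\ell-1}}=(N-\ell+1)^2\ell^{\beta-2}z^2\le\theta\Big(\frac\ell N\Big)^{\beta-2}. \tag{S17}$$

Since $a_0=1$, whenever $\theta\le2b$ we have $a_\ell\le2^{-\ell}$ for $\ell\le\delta N$. This gives item 1 for such $\theta$.

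Let $q=\pi(\ell>\delta N)$. If $b\le\theta\le2b$, then $a_N\ge(\theta e^{-\beta})^N\ge2^N$, so $q\ge1/2$. If $\theta\le1/2$, then (S17) gives $q\le2^{1-\delta N}<\eta$ for large $N$.

The numbers $1/z_M$ form an arithmetic progression with fixed step. For large $N$, some $M$ therefore gives $\theta\in[b,2b]$. Increase $M$ from this value. Each increment divides $z$ by $1+\lambda z$, and so changes $q$ by a factor at most $(1+\lambda z)^{2N}$. This factor is at most $2$ for large $N$, because $Nz=O(N^{1-\beta/2})\to0$. Stop just before $q$ first falls below $\eta$. Then item 2 holds and $1/2<\theta\le2b$, which also gives $M=\Theta(N^{\beta/2})$.

For item 3, if $\ell>\delta N$ and $N$ is large, then

$$\frac{\binom N{\ell-d}}{\binom N\ell}=\prod_{i=0}^{d-1}\frac{\ell-i}{N-\ell+1+i}\ge\Big(\frac\delta2\Big)^3 .$$

Hence $\omega_d\ge(\delta/2)^3\eta$. For the upper bound, substitute $r=\ell-d$ to get

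$$\omega_d=\sum_{r=0}^{N-d}\pi(r)\prod_{i=1}^d(N-r-i+1)(r+i)^{\beta-1}z^2.$$

The $i$-th factor is at most $2b\,(r+i)/N\le2b$. Items 1 and 2 now give, for large $N$,

$$\omega_d\le(2b)^3\sum_{r<N}\pi(r)\frac{r+1}N\le(2b)^3\Big(\frac4N+2\eta\Big)\le3(2b)^3\eta.\qquad ∎$$

**Proof of Theorem 2(b).** Take $\eta=1/4$, and let $G$ be $K_{N,N}$ with $M$ leaves at each vertex. It has $n=\Theta(N^{1+\beta/2})$ vertices. The core size $2\ell$ is the number of selected original vertices minus the number of selected leaves. A step of either chain therefore changes $\ell$ by at most one.

The event $\{\ell>\delta N\}$ has probability in $[1/4,1/2]$. It can be entered only from $\ell=\lfloor\delta N\rfloor$, which has probability at most $2^{-\lfloor\delta N\rfloor}$. Using its indicator as a test function bounds the gap by $\frac{16}3\,2^{-\lfloor\delta N\rfloor}$. ∎

### C. Proof of Theorem 4

We use the gap hardness of vertex cover on cubic graphs [23]. There is a constant $\xi>0$ such that, given a cubic graph $H$ on $p$ vertices and an integer $t$, it is NP-hard to distinguish $\tau\le t$ from $\tau>t+\xi p$. Here $\tau$ is the minimum size of a vertex cover of $H$.

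**Construction.** Put $B_1=2^{3(\beta+1)/2}B$, and fix $\eta\le1/4$ so small that

$$3^{3/2}B_1^2\eta^\xi\le\tfrac12. \tag{S18}$$

Fix a large $N$, and take $z=z_M$ from Lemma S5. Since $1/z\to\infty$ with $N$, we can also choose $y=z_{M'}$ with $1\le\eta y/z\le2$.

For each vertex $v$ of $H$, create a copy of $K_{N,N}$ with sides $L_v,R_v$ and fugacity $z$. For each edge $uv$ of $H$, create a *connector* vertex of fugacity $y$, adjacent to all of $L_u\cup L_v$. Realize these fugacities by leaves, as in (S16). The resulting graph $G$ is unweighted and bipartite. It has $n=O(p)$ vertices, and its maximum degree depends only on $\beta$ and $\lambda$.

**Weights of patterns.** For a core $C$, let $F\subseteq E(H)$ be the set of edges whose connectors lie in $C$, and let $d_v=|C\cap L_v|-|C\cap R_v|$. Call $(F,d)$ the *pattern* of $C$.

Let $J(F,d)$ be the number of ways to assign each edge of $F$ to one of its ends so that every $v$ receives $d_v$ edges. Then

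$$h(C)=J(F,d)\prod_v|C\cap L_v|!\,.$$

Call the pattern *feasible* if $J(F,d)\ge1$. There are at most $3^{3p/2}$ feasible patterns, since each comes from a partial orientation of $H$. Each has $0\le d_v\le3$, $\sum_vd_v=|F|$ and $J(F,d)\le2^{3p/2}$.

Summing (S16) over the cores with a given pattern shows that its probability is proportional to

$$\Phi(F,d)=\eta^{3p/2}\,J(F,d)^\beta\,(y/z)^{|F|}\prod_v\omega_{d_v}.$$

Define the *cost* of a pattern as $\kappa=|\{v:d_v>0\}|+|E(H)\setminus F|$. By Lemma S5, every feasible pattern satisfies

$$B_1^{-p}\eta^\kappa\le\Phi(F,d)\le B_1^p\eta^\kappa. \tag{S19}$$

A feasible pattern yields a vertex cover of size at most $\kappa$: take the vertices with $d_v>0$, together with one end of every edge outside $F$. Conversely, assigning every edge to an end in a minimum cover gives a pattern of cost at most $\tau$. The minimum cost is therefore $\tau$.

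**Sampling.** By (S18) and (S19),

$$\mu(\kappa>\tau+\xi p)\le\big(3^{3/2}B_1^2\eta^\xi\big)^p\le2^{-p}.$$

Suppose $\tau\le t$. A sample within total variation distance $1/2$ of $\mu$ then yields a cover of size at most $t+\xi p$ with probability at least $1/2-2^{-p}$. If $\tau>t+\xi p$, no such cover exists. Covers can be verified, so a classical sampler implies $\mathsf{NP}=\mathsf{RP}$, and a quantum sampler implies $\mathsf{NP}\subseteq\mathsf{BQP}$.

Since $\mu$ is a mixture of the distributions $\mu^{(k)}$, some $k$ satisfies $\mu^{(k)}(\kappa>\tau+\xi p)\le2^{-p}$. Running a fixed-size sampler for every feasible $k$ gives the same conclusions.

**Counting.** The partition function of $G$ is $Z=C_0^p\sum_{F,d}\Phi(F,d)$, where the constant $C_0>0$ does not depend on $H$. By (S19),

$$B_1^{-p}\eta^\tau\le Z/C_0^p\le(3^{3/2}B_1)^p\eta^\tau .$$

By (S18), the cases $\tau\le t$ and $\tau>t+\xi p$ are separated by a factor of at least $2^p$. As $n=O(p)$, an approximation within $2^{cn}$ distinguishes them for a small enough constant $c>0$. A classical algorithm would give $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. A quantum algorithm would give $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎
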